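\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\eb}{\boldsymbol{\beta}}
\newcommand{\exi}{\boldsymbol{\xi}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\ngl}{n_{\rm glob}}
\newcommand{\nlo}{n_{\rm loc}}

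\title{\bf The sharp sample size for selecting groups of any size:\\
Gaussian design and errors without moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the exact constant, how many observations are needed to identify the $p_0$ relevant groups among $p$ groups of $d$ explanatory variables. The group size $d$ is unrestricted. The error density is unknown and has finite Fisher information, but it need not have any moment. The design is standard Gaussian, the relevant groups share a fixed signal variance equally, and $p_0\to\infty$ with $p_0\le p^\theta$, $\theta<1$. The threshold is the larger of two explicit quantities, one of which marks an all-or-nothing transition. If $d/\log p\to\infty$, the threshold has order $p_0\sqrt{d\log p}$ and a polynomial-time selector attains it. The groups are then found exactly, although no estimator of their coefficients improves asymptotically on zero. If $d=O(\log p)$, our optimal selector uses an exhaustive search.
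\end{abstract}

\section{Introduction}

When explanatory variables come in groups, the first question is often which groups matter. The group LASSO of \cite{YL} and its adaptive versions \citep{WH} answer it by estimating all the coefficients and setting some blocks to zero. To allow errors without moments, \cite{Ciu} replaces least squares by the quantile process. She studies the sparsity property, that is, exact selection with probability tending to one, when there are fewer parameters than observations. \cite{Kato} allows more groups than observations. In all these works the sample size $n$ exceeds the number $r^0=p_0d$ of parameters in the relevant groups.

However, the set to be found has only about $p_0\log(p/p_0)$ nats of entropy, whatever the group size $d$. \cite{Ciu} remarks that, under her design assumption, the convergence rate involves the number of groups and not the number of parameters. This leads to two questions. What does the size of the groups really cost for selection? What does it cost that the error law is unknown and possibly heavy tailed?

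Much is known for $d=1$ and Gaussian designs. \cite{Wai} finds the order of the required sample size, and \cite{NT} study exact selection, including in polynomial time. \cite{SC} give general conditions in terms of information densities. For binary coefficients and Gaussian errors, \cite{RXZ} prove an all-or-nothing transition, and \cite{LBM} obtain one in generalized linear models. The lower bounds of \cite{RG} account for the unknown coefficient values when $p_0$ is proportional to $p$. For groups, \cite{BMNT} treat the Gaussian sequence model, where each coefficient is observed separately and the relevant groups do not interfere with each other. Finally, a single dense signal can be detected, and its strength estimated, with a sample size of the order of the square root of its dimension \citep{ITV,Dic,KV}. To our knowledge, no sharp selection threshold was known in regression for $d$ of order $\log p$ or larger, even with Gaussian errors.

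In this paper we answer both questions for a standard Gaussian design, relevant groups of equal norm, a fixed total signal variance, and $p_0\to\infty$ with $p_0\le p^\theta$. We find a sample size $n^*$ such that exact selection is possible with $(1+\eta)n^*$ observations and impossible with $(1-\eta)n^*$. This holds for every sequence of group sizes and every error density with finite Fisher information. Not knowing this density costs nothing. For $d\ll\log p$, the group size costs nothing either. For $d\asymp\log p$, the threshold solves a variational problem. For $d\gg\log p$, it is a vanishing fraction of $r^0$, and it can be smaller than the size of a single group.

The proofs use the entropy formula of \cite{BKMMZ} for a regression with known support. The decomposition by overlaps follows \cite{SC}, and the use of fresh observations to prove the ``nothing'' phase follows \cite{RXZ}. Passing from almost exact to exact recovery by a local test is familiar from community detection \citep{ABH}. The main additional difficulty is that the entropy formula has an error $o(n)$, whereas exact selection is decided by single groups, each carrying only $O(\log p)$ nats. We show that almost all the information on a group lies in one direction of $\R^n$, and that this direction can be found without knowing the error law.

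Section 2 gives the model and the notations. Section 3 treats large groups, and Section 4 gives the threshold for all group sizes. Section 5 contains examples. The proofs are collected in Section 6.

\section{Model and notations}

Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean norm and $\mathbf v^t$ is the transpose of $\mathbf v$. Limits are taken as $p\to\infty$, with $n$, $d$, $p_0$ depending on $p$. The letters $c,C$ denote positive constants that may change from line to line, and ``w.h.p.'' means with probability tending to one. We write $I(\cdot\,;\cdot)$ for mutual information, $\imath(\cdot\,;\cdot)$ for the information density and $\mathrm H$ for discrete entropy. The variables $W,W_1,W_2$ are standard normal and independent of everything else.

We observe $\YY\in\R^n$ and the $n\times d$ matrices $\XX_1,\dots,\XX_p$, with
\begin{equation}\label{model}
\YY=\sum_{j=1}^p\XX_j\eb^0_j+\eps .
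\end{equation}
The set $\cA=\{j:\eb_j^0\ne\mathbf 0\}$ has $p_0$ elements. Put $r^0=p_0d$ and $L=\log(p/p_0)$. The assumptions are the following.

\smallskip
\noindent\textbf{(A1)} The entries of the $\XX_j$ are independent ${\cal N}(0,1)$ variables, independent of $\eps$.

\noindent\textbf{(A2)} The errors are i.i.d., with a fixed absolutely continuous density $f$ such that $\int f'^2/f<\infty$.

\noindent\textbf{(A3)} $p_0\to\infty$ and $p_0\le p^\theta$ for a constant $\theta<1$.

\noindent\textbf{(A4)} $\|\eb_j^0\|=h_0\equiv\sqrt{v/p_0}$ for all $j\in\cA$, where $v>0$ is fixed.

\smallskip
Assumption (A2) covers the normal, Laplace, Student and Cauchy laws. Nothing is assumed on $d$ or on the directions of the $\eb^0_j$. A \emph{selector} is a possibly randomized set $\hA$ computed from the data. It has the \emph{sparsity property} if $\inf_{\eb^0}\PP[\hA=\cA]\to1$. Infima and suprema in $\eb^0$ run over all parameters satisfying the stated assumptions.

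The error law enters through
\[
J(x)\equiv\text{Fisher information for location of }\varepsilon_1+\sqrt x\,W,
\qquad G(x)\equiv\frac12\int_0^xJ(y)\,dy .
\]
The function $J$ is positive, continuous and nonincreasing on $[0,\infty)$. Thus $J(0)$ is the Fisher information of an error and $J(v)$ is that of a response.

The rate function of the $\chi^2_d$ law is $\phi(y)=\frac12\{y-d-d\log(y/d)\}$. Let $z(t)\ge d$ solve $\phi(z(t))=t$. The function $z(t)-d$ is concave, vanishes at $0$ and has order $t+\sqrt{dt}$. Define $\Lambda^*$ by
\begin{equation}\label{Lstar}
\sqrt{\Lambda^*}\equiv\max\Big\{\sqrt{z(\log p)-y}+b:\ 0<y\le d,\ b\ge0,\ \phi(y)+\frac{b^2}2\le\log p_0\Big\}.
\end{equation}
To first order, this is the noncentrality at which $p_0$ noncentral $\chi_d^2$ variables all exceed $p$ central ones. Since $\phi(y)\ge(d-y)^2/(4d)$ for $y\le d$, we have under (A3)
\begin{equation}\label{order}
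\Lambda^*\asymp z(L)-d\asymp\log p+\sqrt{d\log p}.
\end{equation}

\section{Large group case}

All our selectors have the same form. A \emph{rule} partitions the groups into folds, independently of the data. To each fold $F$ it associates a unit vector $\ww\in\R^n$, computed from $\YY$ and the $\XX_l$ with $l\notin F$. Given a sequence of rules, let $\ww_j^{(k)}$ be the vector that rule $k$ associates to the fold of group $j$. We define
\begin{equation}\label{sel}
\hA(t)\equiv\Big\{j:\ \max_{k\le\log p}\|\XX_j^t\ww^{(k)}_j\|^2>z(t+2\log\log p)\Big\}.
\end{equation}
For $j\notin\cA$, each statistic in (\ref{sel}) is exactly $\chi^2_d$. By the Chernoff bound, for every $n$, every $\eb^0$ and every error law,
\begin{equation}\label{fwer}
\E|\hA(t)\setminus\cA|\le pe^{-t}/\log p .
\end{equation}

A \emph{score rule} has a single fold and takes $\ww$ proportional to $(g(Y_i))_{i\le n}$. Here $g$ is a nonzero step function with finitely many rational jump points and rational values. (Here and below, a zero vector is normalized to an arbitrary unit vector.) Up to a constant, $g$ is a linear combination of quantile scores. The \emph{score selector} is $\hA(\log p)$ for a fixed enumeration of these rules. It uses none of $f$, $v$, $p_0$, and it runs in polynomial time. Its analysis does not require equal norms.

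\begin{theorem}\label{th1}
Suppose that (A1)--(A3) hold and that $\|\eb^0\|^2=v$ is fixed. If, for some $\eta>0$,
\[
n\,J(v)\min_{j\in\cA}\|\eb^0_j\|^2\ge(1+\eta)\Lambda^*,
\]
then the score selector has the sparsity property.
\end{theorem}

The results of Section 4 show that this cannot be improved for large groups.

\begin{corollary}\label{cor1}
Suppose that (A1)--(A4) hold and that $d/\log p\to\infty$. Fix $\eta\in(0,1)$ and put
\[
\bar n\equiv\frac{2p_0\sqrt d\,\big(\sqrt{\log p}+\sqrt{\log p_0}\big)}{v\,J(v)} .
\]
(i) If $n\ge(1+\eta)\bar n$, the score selector has the sparsity property.\\
(ii) If $n\le(1-\eta)\bar n$, then $\inf_{\eb^0}\PP[\hA=\cA]\to0$ for every selector.\\
(iii) If $n=O(\bar n)$, then $\sup_{\eb^0}\E\|\widehat\eb-\eb^0\|^2\ge v-o(1)$ for every estimator $\widehat\eb$, even one that knows $\cA$.
\end{corollary}

The zero estimator has risk $v$. Hence the sparsity property can hold when the coefficients cannot be estimated at all. If $p_0^2\log p=o(d)$, then $\bar n=o(d)$ and every group is larger than the sample.

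\section{The case of arbitrary group size}

For smaller groups, the optimal procedure learns a fraction $q$ of the signal and uses it to reduce the noise. For $q\in[0,1)$, put
\[
\cI(q)\equiv G(v)-G(v(1-q)),\qquad\kappa(q)\equiv-\tfrac12\{q+\log(1-q)\}.
\]
The quantity $\cI(q)$ is the mutual information between a response and a Gaussian part of its signal of variance $qv$. We set $\cI(1)=G(v)$. For real $n>0$, let
\[
K(n)\equiv\max_{0\le q<1}\{n\,\cI(q)-r^0\kappa(q)\},\qquad
\Lambda(n)\equiv n\,h_0^2\,J(v(1-q_n)),
\]
where $q_n$ is the largest maximizer. The thresholds are
\begin{equation}\label{thr}
\ngl\equiv p_0\min_{0<q<1}\frac{L+d\,\kappa(q)}{\cI(q)},\qquad
\nlo\equiv\inf\{n:\Lambda(n)\ge\Lambda^*\},\qquad n^*\equiv\max(\ngl,\nlo).
\end{equation}

\begin{lemma}\label{lem1}
Under (A2)--(A4):\\
(i) $K(n)/n$, $q_n$ and $\Lambda(n)/n$ are nondecreasing, $\Lambda(n)=d\,q_n/(1-q_n)$, and $K(\ngl)=p_0L$.\\
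(ii) If $n\ge\ngl$, then $\Lambda(n)\ge z(L)-d$.\\
(iii) $\ngl\asymp\nlo\asymp p_0\Lambda^*$.
\end{lemma}

At $\ngl$, the problem passes abruptly from hopeless to almost solved. Note that the empty set makes exactly $p_0$ selection errors.

\begin{theorem}\label{th2}
Suppose that (A1)--(A4) hold, and let $d$ be arbitrary.\\
(i) There is a selector, which uses $p_0$ and $v$ but not $f$, such that $\sup_{\eb^0}\E|\hA\triangle\cA|=o(p_0)$ whenever $n\ge(1+\eta)\ngl$ for some $\eta>0$.\\
(ii) If $n\le(1-\eta)\ngl$ for some $\eta>0$, then $\sup_{\eb^0}\E|\hA\triangle\cA|\ge(1-o(1))p_0$ for every selector, even one that knows $f$, $p_0$ and $v$.
\end{theorem}

Our main result is the threshold for the sparsity property.

\begin{theorem}\label{th3}
Suppose that (A1)--(A4) hold, and let $d$ be arbitrary.\\
(i) There is a selector, which uses $p_0$ and $v$ but not $f$, that has the sparsity property whenever $n\ge(1+\eta)n^*$ for some $\eta>0$.\\
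(ii) If $n\le(1-\eta)n^*$ for some $\eta>0$, then $\inf_{\eb^0}\PP[\hA=\cA]\to0$ for every selector, even one that knows $f$, $p_0$ and $v$.
\end{theorem}

\begin{remark}
The selectors are $\hA(L)$ and $\hA(\log p)$, for a sequence of rules given in Section 6.3. The convergence holds for each fixed $f$; we do not claim uniformity in $f$. Some of these rules involve an exhaustive search. Since $\nlo\ge\Lambda^*/(h_0^2J(0))$, Theorem \ref{th1} shows that the polynomial-time score selector loses at most a factor $J(0)/J(v)$ asymptotically, for every $d$.
\end{remark}

\begin{remark}
If $\log p_0=o(\log p)$, then $\Lambda^*\sim z(L)-d$, and Lemma \ref{lem1} gives $n^*\sim\ngl$. The transition then goes directly from nothing to exact selection.
\end{remark}

\section{Examples}

For $n\asymp n^*$, Lemma \ref{lem1} gives $q_n/(1-q_n)\asymp\Lambda^*/d$. So $q_n\to1$ if $d\ll\log p$, and $q_n\to0$ if $d\gg\log p$. If $d\asymp\log p$, then $q_n$ stays away from both ends.

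\smallskip\noindent\emph{Small groups.} If $d=o(\log p)$, then $z(\log p)\sim2\log p$, and
\[
\ngl\sim\frac{p_0L}{G(v)},\qquad
\nlo\sim\frac{\big(\sqrt{2\log p}+\sqrt{2\log p_0}\big)^2}{h_0^2\,J(0)} .
\]
Neither depends on $d$. For Cauchy errors with scale $\sigma$, $J(0)=1/(2\sigma^2)$.

\smallskip\noindent\emph{Large groups.} As $q\to0$, $\kappa(q)\sim q^2/4$ and $\cI(q)\sim qvJ(v)/2$. Also $\phi(y)\sim(y-d)^2/(4d)$ as $y/d\to1$. Hence, if $d/\log p\to\infty$,
\begin{equation}\label{large}
\Lambda^*\sim2\sqrt d\big(\sqrt{\log p}+\sqrt{\log p_0}\big),\qquad
\ngl\sim\frac{2\sqrt{dL}}{h_0^2J(v)},\qquad n^*\sim\nlo\sim\frac{\Lambda^*}{h_0^2J(v)} .
\end{equation}

\noindent\emph{Normal errors.} For ${\cal N}(0,\sigma^2)$ errors, $J(x)=1/(\sigma^2+x)$. For every $d$,
\[
\ngl=p_0\min_{0<q<1}\frac{2L-dq-d\log(1-q)}{-\log\{1-qv/(v+\sigma^2)\}},\qquad
\nlo=\frac{\sigma^2\Lambda^*}{h_0^2}+r^0\frac{\Lambda^*}{d+\Lambda^*}.
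\]
For $d=1$, the first expression is equivalent to the threshold $2p_0L/\log(1+v/\sigma^2)$ of \cite{RXZ}. In $\nlo$, the first term is what a sequence model requires. The second is the cost of the unknown coefficients, and it is only a fraction of their number $r^0$.

\smallskip\noindent\emph{Conclusion.} Under (A1)--(A4), the group size is free up to about $\log p$, and beyond that it costs only its square root. We do not treat correlated or deterministic designs. We also leave open whether $n^*$ can be attained in polynomial time when $d=O(\log p)$.

\section{Proofs}

It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume that ratios such as $r^0/n$ and $d/\log p$ converge in $[0,\infty]$.

Under (A4), the \emph{invariant prior} takes $\cA$ uniform and $\eb^0_j=h_0\uu_j$, where the $\uu_j$ are independent and uniform on the unit sphere. A selector may first permute the groups at random and rotate each of them at random. Its risk at every $\eb^0$ then equals its Bayes risk. It is thus enough to prove Theorems \ref{th2} and \ref{th3} under this prior.

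\subsection{Proofs for results of Section 3}

For a fold $F$, write $\XX_F\eb^0_F=\sum_{l\in F}\XX_l\eb^0_l$.

\begin{lemma}\label{lem2}
Assume (A1) and (A3). Fix $\eb^0$ and one rule of the sequence. For $j\in\cA$ lying in a fold $F$ with vector $\ww$, put $\mu_j=\|\eb^0_j\|\,\ww^t\XX_F\eb^0_F/\|\eb^0_F\|^2$.\\
(i) Given the folds, $\|\XX_j^t\ww\|^2=(|\mu_j|+N_j)^2+C_j$. Here $N_j$ is centred normal with variance at most $1$, $C_j\sim\chi^2_{d-1}$, and $\mu_j,N_j,C_j$ are independent.\\
(ii) If $\min_{j\in\cA}\mu_j^2\ge(1+c)\Lambda^*$ w.h.p., then $\hA(\log p)=\cA$ w.h.p.\\
(iii) If $\min_{j\in\cA}\mu_j^2\ge(1+c)(z(L)-d)$ w.h.p., then $\E|\hA(L)\triangle\cA|=o(p_0)$.
\end{lemma}

\begin{proof}
(i) Let $\uu_j=\eb^0_j/\|\eb^0_j\|$. The Gaussian arrays
\[
\XX_j(\mathbf I-\uu_j\uu_j^t),\qquad \XX_j\uu_j-\|\eb^0_j\|\XX_F\eb^0_F/\|\eb^0_F\|^2,\qquad \XX_F\eb^0_F
\]
are uncorrelated. The first two are therefore independent of $(\ww,\XX_F\eb^0_F)$. It remains to project them on $\ww$.

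(ii) By (\ref{fwer}), w.h.p.\ no irrelevant group is selected. Put $y_j=\min(C_j+1,d)$ and $b_j=\max(-N_j,0)$. For $t\ge0$ we have $\E e^{-t(C_j+1)}\le(1+2t)^{-d/2}$. By the Chernoff bound, each of the independent variables $\phi(y_j)$ and $b_j^2/2$ is stochastically smaller than a standard exponential variable. For fixed $\delta>0$, a union bound gives, w.h.p.,
\[
\phi(y_j)+b_j^2/2\le(1+\delta)\log p_0\quad\text{for all }j\in\cA .
\]
By convexity, the pair $\big(d-\frac{d-y_j}{1+\delta},\frac{b_j}{1+\delta}\big)$ is then feasible in (\ref{Lstar}). For large $p$, the level $z'=z(\log p+2\log\log p)$ satisfies $z'+1-d\le(1+\delta)(z(\log p)-d)$. Hence, for $\delta$ small,
\[
\sqrt{z'+1-y_j}+b_j\le(1+\delta)\sqrt{\Lambda^*}<|\mu_j| .
\]
So $\|\XX_j^t\ww\|^2\ge(|\mu_j|-b_j)^2+y_j-1>z'$ for all $j\in\cA$.

(iii) By (\ref{fwer}), the mean number of false selections is at most $p_0/\log p$. We have $N_j=O_\PP(1)$ and $C_j=d+O_\PP(\sqrt d)$. Moreover $z(L+2\log\log p)-d\sim z(L)-d\gg\sqrt d$. Each relevant group is thus missed with probability $o(1)$, uniformly in $j$.
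\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $Z\sim{\cal N}(0,v)$ be the signal in a response $Y$, and let $\psi_Y=-f_Y'/f_Y$ be the score of $Y$. Then $\E[Z\mid Y]=v\psi_Y(Y)$. For the score rule $g$, the law of large numbers gives, simultaneously for all $j\in\cA$,
\begin{equation}\label{eg}
\mu_j^2=n\|\eb^0_j\|^2\{e(g)+o_\PP(1)\},\qquad e(g)\equiv\frac{(\E[\psi_Y(Y)g(Y)])^2}{\E[g(Y)^2]} .
\end{equation}
The law of the remainder depends on $\eb^0$ only through $v$. The step functions are dense in $L^2(f_Y)$, so $\sup_ge(g)=J(v)$. Choose $g$ with $(1+\eta)e(g)>J(v)$ and apply Lemma \ref{lem2}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Claims (i) and (ii) follow from (\ref{large}), Theorem \ref{th1} and Theorem \ref{th3}(ii). For (iii), fix $\cA$ and take uniform directions. Then $\eb^0$ is centred and sub-Gaussian with variance proxy $v/r^0$. Its mutual information with the data is at most $nG(v)$, by (T1) below. The Donsker--Varadhan inequality gives
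\[
\E\big\|\E[\eb^0\mid\text{data}]\big\|^2\le2v\,nG(v)/r^0\to0 .
\]
The Bayes risk is therefore $v-o(1)$.
\end{proof}

\subsection{Preliminary results for Section 4}

\begin{proof}[Proof of Lemma \ref{lem1}]
(i) The function $\kappa$ is strictly increasing. Comparing the two optimality inequalities shows the following.
\begin{equation}\label{mono}
\text{If }\zeta_1>\zeta_2,\text{ every maximizer of }\cI-\zeta_1\kappa\text{ is at most every maximizer of }\cI-\zeta_2\kappa .
\end{equation}
The monotonicity claims follow. The maximizer $q_n$ is interior, and the first order condition reads $\Lambda(n)=dq_n/(1-q_n)$. The last identity restates the definition of $\ngl$.

(ii) Since $J$ is nonincreasing, $n\cI(q_n)\le p_0\,q_n\Lambda(n)/2$. Using (i),
\[
L\le K(n)/p_0\le q_n\Lambda(n)/2-d\kappa(q_n)=\phi(d+\Lambda(n)).
\]

(iii) Use $\cI(q)\asymp q$, $\Lambda(n)\asymp n/p_0$ and (\ref{order}).
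\end{proof}

We use four known results.

\smallskip\noindent\textbf{(T1)} Let $\exi\sim{\cal N}(\mathbf0,\mathbf I_n)$, $\eps$ and a random vector $\mathbf A$ be independent. Put $\mathbf A_x=\mathbf A+\eps+\sqrt x\,\exi$ and $\psi=-f'/f$. Let ${\cal J}(x)$ be the trace of the Fisher information of $\mathbf A_x$. Then ${\cal J}$ is nonincreasing, and
\[
I(\exi;\mathbf A_x)=\frac12\int_0^x{\cal J},\qquad
{\cal J}(x)=\E\big\|\E[\psi(\eps)\mid\mathbf A_x]\big\|^2,\qquad
x{\cal J}(x)=\E\big\|\E[\exi\mid\mathbf A_x]\big\|^2 .
\]
The last two are the usual score identities. The first is de Bruijn's identity. In this form it needs no moments: it is F\"ollmer's entropy formula \citep[see][]{Leh}, applied to the law of $\exi$ given $\mathbf A_x$.

\smallskip\noindent\textbf{(T2)} \citep[Theorem 1, for a Gaussian prior and discrete outputs]{BKMMZ}. Let $\XX$ be an $n\times k$ standard Gaussian matrix with $k/n\to\zeta\in(0,\infty)$. Let $\eb\sim{\cal N}(\mathbf 0,v'\mathbf I_k/k)$ and let $A_1,A_2,\dots$ be i.i.d.\ vectors, all independent. Put $U_i=\varphi((\XX\eb)_i,A_i)$, where $\varphi$ takes finitely many integer values and is almost everywhere continuous in its first argument. Then
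\[
\frac1n\mathrm H(\UU\mid\XX)\to\min_{0\le q<1}\Big\{\mathrm H\big(\varphi(\sqrt{v'q}\,W_1+\sqrt{v'(1-q)}\,W_2,A_1)\mid W_1\big)+\zeta\kappa(q)\Big\}.
\]
We have evaluated the inner infimum of their formula, $\inf_{r\ge0}\frac12\{r-\log(1+r)-rq\}=-\kappa(q)$.

\smallskip\noindent\textbf{(T3)} \citep{Nel}. If $\ZZ,\ZZ'$ are jointly Gaussian standard vectors with cross-covariance $r\mathbf I$, then $\E[g_1(\ZZ)g_2(\ZZ')]\le\|g_1\|_{1+|r|}\|g_2\|_{1+|r|}$.

\smallskip\noindent\textbf{(T4)} \citep{GSV}. For independent standard Gaussian noise $\mathbf N$, $I(\mathbf V;\sqrt\lambda\,\mathbf V+\mathbf N)\le\frac\lambda2\operatorname{tr}\operatorname{Cov}\mathbf V$. For a bounded scalar $V$, equality holds up to $O(\lambda^2)$, with a constant depending only on the bound.

\medskip
Consider now an auxiliary model, in which the $s$ relevant groups are known and their directions $\uu_j$ are independent and uniform:
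\begin{equation}\label{aux}
\YY=h_0\sum_{j=1}^s\XX_j\uu_j+\sqrt{x_n}\,\exi+\eps,\qquad\XX=(\XX_1,\dots,\XX_s).
\end{equation}
Here $\exi$ is an independent standard Gaussian vector. We suppose that $s=o(n)$, $sh_0^2\to v'>0$, $x_n\to x\ge0$ and $sd/n\to\zeta\in[0,\infty]$. Put
\begin{equation}\label{Phi}
\Phi(x)\equiv\min_q\{G(x+v'(1-q))+\zeta\kappa(q)\}.
\end{equation}
By convention, the only minimizer is $q=1$ if $\zeta=0$, and $q=0$ if $\zeta=\infty$. In both cases the term $\zeta\kappa(q)$ is dropped. As in (\ref{mono}), the minimizers are monotone in $\zeta$. Hence the minimizer is unique for all but countably many $\zeta$.

At one point we also observe marks $\omega_i=\sqrt\lambda\,g(\varepsilon_i)+N_i'$, with $g$ bounded and $N_i'$ independent standard normal. Put $O_i=(Y_i,\omega_i)$ and $G_\lambda(x)=I(W;\varepsilon_1+\sqrt xW,\omega_1)$. Define $\Phi_\lambda$ by (\ref{Phi}) with $G_\lambda$ in place of $G$. By the chain rule and (T4), uniformly in $x$,
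\begin{equation}\label{Gl}
G_\lambda(x)-G(x)=\frac\lambda2\,\E\operatorname{Var}\big(g(\varepsilon_1)\mid\varepsilon_1+\sqrt xW\big)+O(\lambda^2).
\end{equation}
In particular $G_\lambda$ is finite. It is continuous, by de Bruijn's identity given $\omega_1$. The case $\lambda=0$ is the model without marks.

\begin{lemma}\label{lem3}
(i) In model (\ref{aux}), $n^{-1}\imath(\XX;\OO)\to G_\lambda(x+v')-\Phi_\lambda(x)$ in $L^1$.\\
(ii) Suppose that the $s$ groups occupy a uniform random subset $S$ of $p'$ groups, whose whole design is $\mathbb X$. Put $k_n=I(\XX;\YY)$ and $\ell_n=s\log(p'/s)$. Then
\[
I(\mathbb X;\YY)\le(k_n-\ell_n)_++o(n),\qquad\mathrm H(S\mid\mathbb X,\YY)\le(\ell_n-k_n)_++o(n).
\]
\end{lemma}

\begin{proof}
Let $\ZZ=h_0\sum_j\XX_j\uu_j$. Cut the plane into finitely many rectangles. Let $U_i$ be the label of the rectangle containing $O_i$, replaced by a uniform label with a small probability. The triples $(Z_i,O_i,U_i)$ are i.i.d., because the norm of the coefficient vector is not random.

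The information $I(Z_1;O_1)=G_\lambda(x_n+sh_0^2)-G_\lambda(x_n)$ converges to a finite limit. So does $I(Z_1;U_1)$, since $f$ is bounded. Given $\delta>0$, we can thus choose the quantization so that $I(Z_1;O_1\mid U_1)\le\delta$, both in the limit and for large $n$. If $A$ is independent of $(\OO,\UU)$ given $\ZZ$, then
\begin{equation}\label{quant}
0\le I(A;\OO)-I(A;\UU)\le I(\ZZ;\OO\mid\UU)\le\delta n,\qquad
\E|\imath(A;\OO)-\imath(A;\UU)|\le\delta n+2 .
\end{equation}
The last bound holds because the negative part of an information density has mean at most $1$.

For $T\subset\{1,\dots,s\}$, let $\imath_T=\imath(\XX_T;\UU)$. The groups outside $T$ act as i.i.d.\ Gaussian noise. So the probability of $\UU$ given $\XX_T$ is an average, over the directions, of products of $n$ factors lying in $[c,1]$. Changing one row therefore changes $\imath_T$ by $O(1)$. Given the true directions, the rows are independent, and the mean of $\imath_T$ does not depend on these directions. By the bounded differences inequality,
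\begin{equation}\label{conc}
\E\max_T|\imath_T-\E\imath_T|\le C\sqrt{ns}=o(n).
\end{equation}

(i) By (\ref{quant}) and (\ref{conc}), it is enough to find the limit of the mean. Let $0<\zeta<\infty$, so that $d\to\infty$. Take $\eb\sim{\cal N}(\mathbf0,v'\mathbf I/(sd))$ and $\uu_j=\eb_j/\|\eb_j\|$. Then $\sum_j\E\|\eb_j-h_0\uu_j\|^2\to0$. Replacing $(h_0\uu_j)_j$ by $\eb$ and $x_n$ by $x$ changes each $U_i$ with probability $o(1)$. By Fano's inequality, it changes $\mathrm H(\UU\mid\XX)$ by $o(n)$. Now (T2) gives the limit of $n^{-1}I(\XX;\UU)=\mathrm H(U_1)-n^{-1}\mathrm H(\UU\mid\XX)$. In the scalar model of (T2),
\[
I(W_1;O_1)=G_\lambda(x+v')-G_\lambda(x+v'(1-q)),
\]
and $I(W_1;U_1)$ is within $\delta$ of this value. Letting $\delta\to0$ proves the claim for $0<\zeta<\infty$.

The information $I(\XX;\OO)$ is nonincreasing in $d$. Indeed, one can append independent Gaussian columns to each group and rotate the group at random. It also lies between $0$ and $nI(Z_1;O_1)$. The cases $\zeta=0$ and $\zeta=\infty$ follow by comparison with small and large finite values of $\zeta$.

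(ii) Let $\imath_{S'}$ be the log-likelihood ratio of $(\mathbb X,\UU)$ for the support $S'$, with respect to independence. Averaging $e^{\imath_{S'}}$ over the groups outside $S$ gives $e^{\imath_{S'\cap S}}$. For $T\subset S$, a uniform $S'$ satisfies $S'\cap S=T$ with probability at most $(s/p')^{|T|}$. By Jensen's inequality and (\ref{conc}),
\[
I(\mathbb X;\UU)\le\E\log\sum_{T\subset S}(s/p')^{|T|}e^{\imath_T}
\le\max_T\Big\{\E\imath_T-\frac{|T|}s\ell_n\Big\}+o(n).
\]
The groups are independent and exchangeable. So the increments $I(\XX_{t+1};\UU,\XX_1,\dots,\XX_t)$ of $\E\imath_T$, as a function of $t=|T|$, are nondecreasing. Hence $\E\imath_T\le|T|k_n/s$. With (\ref{quant}), this gives the first bound. The second follows from
\[
\mathrm H(S\mid\mathbb X,\YY)=\log\tbinom{p'}s-k_n+I(\mathbb X;\YY),\qquad\log\tbinom{p'}s\le\ell_n+s .\qedhere
\]
\end{proof}

In model (\ref{aux}), let $nJ_n(x_n)$ be the mean Fisher information of $\YY$ given $\XX$. Let $\ww$ be the unit vector proportional to $\E[\exi\mid\XX,\YY]$.

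\begin{lemma}\label{lem4}
(i) If $x>0$ and the minimizer $q$ in (\ref{Phi}) is unique, then
\[
n^{-1/2}\exi^t\ww\to\sqrt{xJ(x+v'(1-q))}\quad\text{in }L^2 .
\]
(ii) $\limsup J_n(0)\le J(v'(1-\bar q))$, where $\bar q$ is the largest minimizer for $x=0$.
\end{lemma}

\begin{proof}
(i) By the chain rule, $I((\uu_j)_j,\exi;\OO\mid\XX)=nG_\lambda(x_n+sh_0^2)-I(\XX;\OO)$. By Lemma \ref{lem3},
\begin{equation}\label{cond}
n^{-1}I((\uu_j)_j,\exi;\OO\mid\XX)\to\Phi_\lambda(x).
\end{equation}
With (T1), this gives $\frac12\int_0^yJ_n\to\Phi(y)-\Phi(0)$ for all $y\ge0$. These functions of $y$ are concave. Since the minimizer is unique, $\Phi$ is differentiable at $x$, with $2\Phi'(x)=J(x+v'(1-q))$. Hence $J_n(x_n)\to2\Phi'(x)$.

Put $A=2x\Phi'(x)$, $t=\exi^t\ww$ and $\bar t=\E[t\mid\XX,\YY]=\|\E[\exi\mid\XX,\YY]\|$. By (T1), $\E\bar t^{\,2}/n\to A$.

For $h\in(0,1)$, write $\exi=\sqrt h\,\exi'+\sqrt{1-h}\,\exi''$ with independent standard Gaussian vectors. Let $\YY'=\YY-\sqrt{hx_n}\,\exi'$. Then
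\[
\imath\equiv\imath(\exi';\XX,\YY)=\imath(\XX;\YY')-\imath(\XX;\YY)+\sum_i\imath(\xi_i';Y_i).
\]
By Lemma \ref{lem3} and the law of large numbers, $\imath/n\to\Phi(x)-\Phi((1-h)x)$ in $L^1$.

The variable $t'=\ww^t\exi'$ would be standard normal if $\exi'$ were independent of $(\XX,\YY)$. Therefore $\E\exp\{(1-h)t'^2/2-\imath\}\le h^{-1/2}$. Moreover $t'-\sqrt h\,t\sim{\cal N}(0,1-h)$ and $\E t^2\le n$, so $\E|t'^2-ht^2|=O(\sqrt n)$. It follows that
\[
\E\Big(\frac{t^2}n-\frac{2\{\Phi(x)-\Phi((1-h)x)\}}{h(1-h)}\Big)_+\to0 .
\]
Letting $h\to0$ gives $\E(t^2/n-A)_+\to0$. By Jensen's inequality the same holds for $\bar t$. Since $\E\bar t^{\,2}/n\to A$, we get $\bar t^{\,2}/n\to A$ in $L^1$. Finally, $\E(t-\bar t)^2=\E t^2-\E\bar t^{\,2}=o(n)$.

(ii) Take $x_n=0$ and a bounded $g$ with $\|g-\psi\|_{L^2(f)}\le\delta$. Let $\Delta_n=n^{-1}\sum_i\E\operatorname{Var}(g(\varepsilon_i)\mid\XX,\YY)$. Let $q_\lambda$ be a minimizer for $\Phi_\lambda(0)$, and put $y_\lambda=v'(1-q_\lambda)$. By (T4) and (\ref{cond}),
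\[
\frac\lambda2\liminf\Delta_n\ge\lim\frac1nI\big((\uu_j)_j;(\omega_i)_i\mid\XX,\YY\big)
=\Phi_\lambda(0)-\Phi(0)\ge G_\lambda(y_\lambda)-G(y_\lambda).
\]
By (\ref{Gl}), this means that
\[
\limsup\frac1n\E\big\|\E[g(\eps)\mid\XX,\YY]\big\|^2
\le\E\big(\E[g(\varepsilon_1)\mid\varepsilon_1+\sqrt{y_\lambda}W]\big)^2+O(\lambda).
\]
Replace $g$ by $\psi$ on both sides and use (T1). This gives $\limsup\sqrt{J_n(0)}\le\sqrt{J(y_\lambda)}+2\delta+O(\sqrt\lambda)$. As $\lambda\to0$, $G_\lambda\to G$ uniformly, so the limit points of $q_\lambda$ are minimizers for $\Phi(0)$. Let $\lambda\to0$, and then $\delta\to0$.
\end{proof}

\subsection{Proofs of the upper bounds of Section 4}

Let ${\cal F}$ be the countable family of densities proportional to the square of a continuous, compactly supported, piecewise linear function with rational nodes and values. They satisfy (A2). Since $\sqrt f$ is continuous, for every $\rho>0$ there is $f_0\in{\cal F}$ with $f\ge(1-\rho/2)f_0$. As $\rho\to0$, the function $J$ of such an $f_0$ converges to that of $f$, uniformly on $[x,\infty)$ for each $x>0$. This follows from the last identity of (T1), after truncating the Gaussian variable.

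To the score rules we add one rule for each integer $M\ge3$, each rational $\rho\in(0,1/2)$ and each $f_0\in{\cal F}$. It assigns the groups independently and uniformly to $M$ folds. For a fold $F$, let $F'$ be the next fold in cyclic order. The groups outside $F\cup F'$ are the \emph{training groups}. The vector of $F$ is built in two steps.

\smallskip\noindent\emph{List.} Take any set of at least $(1-\rho)n$ rows and any $1\le s<p_0$. As a working model, suppose that these rows follow (\ref{aux}), with error density $f_0$ and $x_n=(p_0-s)h_0^2$, and that the support is a uniform $s$-subset of the training groups. For each of the $\lceil e^{\rho n}\rceil$ supports of largest posterior probability, compute the vector $\ww$ of Lemma \ref{lem4}, and extend it by zeros to $\R^n$. Let $\cW$ be the set of all vectors so obtained. For $n\ge p_0$ and $p$ large, $\log|\cW|\le\rho'n$, where $\rho'\to0$ as $\rho\to0$.

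\smallskip\noindent\emph{Validation.} Put $k=\lfloor p_0/(4M)\rfloor$. Let $V(\ww)$ be the $2k$-th largest of the numbers $\|\XX_j^t\ww\|$, $j\in F'$. The vector of $F$ is a maximizer $\widehat\ww$ of $V$ on $\cW$. If this is undefined, take any unit vector.

\smallskip
The family of all these rules is countable, and we fix an enumeration of it.

\begin{proof}[Proof of Theorems \ref{th2}(i) and \ref{th3}(i)]
Let $\ngl\le n_1=O(\ngl)$ and $n\ge(1+\eta)n_1$. We show that, along a subsequence, some fixed rule satisfies
\begin{equation}\label{goal}
\min_{j\in\cA}\mu_j^2\ge(1+\eta/4)\Lambda(n_1)\quad\text{w.h.p.}
\end{equation}
With $n_1=\ngl$, Theorem \ref{th2}(i) then follows from Lemmas \ref{lem1}(ii) and \ref{lem2}(iii). For Theorem \ref{th3}(i), take $n_1=(1+\eta/2)n^*$, so that $\Lambda(n_1)\ge\Lambda^*$. Then use (\ref{goal}) with a smaller $\eta$, and Lemma \ref{lem2}(ii).

If $n/n_1\to\infty$, a score rule satisfies (\ref{goal}), by (\ref{eg}). The same is true if $d/\log p\to\infty$, since then $q_{n_1}\to0$. There remains the case where $d=O(\log p)$, $n\asymp p_0\log p$ and $r^0/n\to\zeta<\infty$. The number of folds is fixed, so it is enough to treat one fold $F$.

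\emph{Step 1: the list contains a good vector.} W.h.p.\ each fold contains $(1+o(1))p/M$ groups, of which $(1+o(1))p_0/M$ are relevant. Condition on the folds and on these counts. Let $m=|\cA\cap(F\cup F')|$, and put
\[
\exi=m^{-1/2}\sum_{j\in\cA\cap(F\cup F')}\XX_j\uu_j,\qquad\mu(\ww)=m^{-1/2}\exi^t\ww .
\]
Write $f=(1-\rho/2)f_0+(\rho/2)f_1$ and draw each error from one of the two components. Fix $\rho_0\in(2\rho/3,\rho)$. W.h.p.\ at least $n_0=\lceil(1-\rho_0)n\rceil$ errors come from $f_0$. On the first $n_0$ such rows, the working model with $s=p_0-m$ is exactly true. Its limiting parameters are
\[
x=2v/M,\qquad v'=v-x,\qquad\zeta'=(1-2/M)\zeta/(1-\rho_0).
\]
We choose $\rho_0$ so that the minimizer $q'$ of (\ref{Phi}) for this model is unique.

Take $M$ large, and then $\rho$ small. The limit in Lemma \ref{lem3}(i) for the working model is then arbitrarily close to $\lim K(n)/n$. Also, $q'$ is arbitrarily close to the set of maximizers of $\cI-\zeta\kappa$. By (\ref{mono}), all these maximizers are at least $\limsup q_{n_1}$.

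By Lemma \ref{lem1}(i), $K(n)\ge(1+\eta)p_0L$. So Lemma \ref{lem3}(ii) shows that the conditional entropy of the training support is $o(n)$. A support of rank larger than $e^{\rho n}$ has posterior probability less than $e^{-\rho n}$. By Markov's inequality, the true support is w.h.p.\ among those used in the list. By Lemma \ref{lem4}(i), the corresponding vector $\ww_0\in\cW$ satisfies, w.h.p.,
\begin{equation}\label{w0}
\mu(\ww_0)^2\ge(1+\eta/2)\Lambda(n_1)\ge(1+\eta/2)(z(L)-d).
\end{equation}

\emph{Step 2: validation finds a good vector.} Condition also on $\eb^0$, $\YY$, $\exi$ and the training groups. This fixes $\cW$. For $j\in\cA\cap(F\cup F')$ we can write
\[
\XX_j=\ZZ_j+(m^{-1/2}\exi-\bar\ZZ)\uu_j^t .
\]
Here the $\ZZ_j$ are independent standard Gaussian matrices and $\bar\ZZ$ is the average of the $\ZZ_j\uu_j$. Let $\bar\ZZ_F$ be the same average over $\cA\cap F$.

Fix a small $\delta>0$. We claim that, for $\rho$ small enough, w.h.p.\ the following hold for all $\ww\in\cW$.
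\begin{itemize}
\item[(a)] $|\bar\ZZ^t\ww|$ and $|\bar\ZZ_F^t\ww|$ are at most $\delta\sqrt{\log p}$.
\item[(b)] Fewer than $k$ irrelevant groups of $F'$ have $\|\XX_j^t\ww\|^2>z(L+\delta\log p)$.
\item[(c)] Fewer than $k$ relevant groups of $F'$ have $\big|\,\|\ZZ_j^t\ww+\mu(\ww)\uu_j\|-\sqrt{d+\mu(\ww)^2}\,\big|>2\delta\sqrt{\log p}$.
\end{itemize}
For a single $\ww$, (a) fails with probability at most $4p^{-c\delta^2p_0/M}$. Statement (b) fails with probability at most $\binom pke^{-kL}p^{-\delta k}\le(CM)^kp^{-\delta k}$. By Gaussian concentration, (c) fails with probability at most $2^{p_0}p^{-\delta^2k}$. Each bound is at most $e^{-c\delta^2n/M}$ for large $p$. A union bound proves the claim once $\rho'<c\delta^2/M$.

The fold $F'$ contains at least $3k$ relevant groups. With $\Delta=3\delta\sqrt{\log p}$, statements (a)--(c) give
\[
\sqrt{d+\mu(\ww)^2}-\Delta\le V(\ww)\le\max\Big\{\sqrt{z(L+\delta\log p)},\ \sqrt{d+\mu(\ww)^2}+\Delta\Big\}.
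\]
Recall that $d=O(\log p)$ and $z(L)-d\asymp\log p$. For $\delta$ small, (\ref{w0}) then shows that $V(\ww_0)$ exceeds the first term of the maximum. Since $V(\widehat\ww)\ge V(\ww_0)$, we obtain
\[
\sqrt{d+\mu(\widehat\ww)^2}\ge\sqrt{d+\mu(\ww_0)^2}-2\Delta .
\]
Finally, $\mu_j=\mu(\widehat\ww)+(\bar\ZZ_F-\bar\ZZ)^t\widehat\ww$ for $j\in\cA\cap F$. For $\delta$ small, (a) and (\ref{w0}) give (\ref{goal}).
\end{proof}

\subsection{Proofs of the lower bounds of Section 4}

Call $\zeta\in[0,\infty]$ \emph{regular} if, for every $M\in\{2,3,\dots,\infty\}$, the minimizer in (\ref{Phi}) is unique when the parameters are $x=v/M$, $v'=(1-1/M)v$ and $(1-1/M)\zeta$. The values $0$ and $\infty$ are regular, and only countably many values are not.

\begin{lemma}\label{lem5}
Suppose that $n\asymp p_0\Lambda^*$ and that $r^0/n$ converges to a regular $\zeta$. Let $0<y\le d$ and $0\le b\le\sqrt{\Lambda(n)}$ satisfy $\phi(y)+b^2/2\le(1-c)\log p_0$, with $y=d$ if $\zeta=0$. Put
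\[
z_0=y+\big(\sqrt{\Lambda(n)}-b\big)^2 .
\]
Under the invariant prior:\\
(i) If $\phi(z_0)\le(1-c)\log p$, then $\PP[\hA=\cA]\to0$ for every selector.\\
(ii) If $(y,b)=(d,0)$ and $\phi(z_0)\le(1-c)L$, then $\E|\hA\cap\cA|=o(p_0)$ for every selector with $|\hA|\le2p_0$.
\end{lemma}

\begin{proof}
Give the relevant groups the labels $1,\dots,p_0$. Their positions are uniform and independent of everything else. Fix $M$, and let $m=\lfloor p_0/M\rfloor$ and $\exi_j=\XX_j\uu_j$. The groups with labels above $m$ form a model (\ref{aux}), with $\exi=m^{-1/2}\sum_{j\le m}\exi_j$ and $x_n=mh_0^2$. Let $\ww$ be its vector from Lemma \ref{lem4}. Let $\cR$ consist of $\YY$, of $\XX_2,\dots,\XX_{p_0}$ and of $\uu_2,\dots,\uu_m$.

Fix a small $\delta>0$. Below, $M$ is large depending on $\delta$, and the constants $C$ do not depend on $\delta$.

\emph{Step 1: one direction carries almost all the information.} Put $t=\exi_1^t\ww$ and $\mu=\E t$. Then $t=m^{-1/2}\exi^t\ww+N_1$, where $N_1$ is centred normal with variance at most $1$. By Lemma \ref{lem4}(i), $t=\mu+o_\PP(\sqrt{\Lambda^*})$. By (T1),
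\[
I(\exi_1;\cR)=\frac n2\int_0^{h_0^2}J_n\le\frac{nh_0^2}2J_n(0).
\]
Since $\zeta$ is regular, the minimizers occurring in both parts of Lemma \ref{lem4} converge to $\lim q_n$ as $M\to\infty$. So, for $M$ large and then $p$ large,
\[
\big|\mu-\sqrt{\Lambda(n)}\big|\le\delta\sqrt{\Lambda^*},\qquad I(\exi_1;\cR)\le\mu^2/2+\delta\Lambda^* .
\]
Let $\Pi$ be the law of $\exi_1$ given $\cR$. The second inequality says that
\begin{equation}\label{KL}
\E\,\mathrm{KL}\big(\Pi\,\|\,{\cal N}(\mu\ww,\mathbf I)\big)=I(\exi_1;\cR)-\mu^2/2\le\delta\Lambda^* .
\end{equation}

\emph{Step 2: an unlucky group can be planted.} For $j\le m$, let
\[
N_j=\exi_j^t\ww-m^{-1/2}\exi^t\ww,\qquad C_j=\|(\mathbf I-\uu_j\uu_j^t)\XX_j^t\ww\|^2 .
\]
The $C_j$ are i.i.d.\ $\chi^2_{d-1}$. Independently of them, we can write $N_j=N_j'-\bar N'$, where the $N_j'$ are i.i.d.\ standard normal with average $\bar N'$. Let $\gamma$ be the density of $(y/d)\chi^2_{d-1}$ with respect to $\chi^2_{d-1}$. Put
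\[
R_j'=e^{-bN_j'-b^2/2}\gamma(C_j),\qquad
R_j=\frac{e^{-bN_j}}{\E e^{-bN_j}}\gamma(C_j)=R_j'\,e^{b\bar N'+b^2/(2m)} .
\]
Under the law with density $R_1'$, the variable $\log R_1'$ has mean at most $\phi(y)+b^2/2$, and variance at most twice that amount. Since $\log m\sim\log p_0\to\infty$, we get $\E[R_1'\mathbf 1\{R_1'\le m^{1-c/2}\}]\to1$. The average of the $m$ truncated variables has variance at most $m^{-c/2}$. Hence $m^{-1}\sum_jR_j'\to1$ in probability. Since $b^2/m\to0$, the same holds for $m^{-1}\sum_jR_j$. This variable is nonnegative with mean $1$, so it converges in $L^1$.

Define $d\widetilde\PP=R_1\,d\PP$. The event $\{\hA=\cA\}$ is symmetric in the labels. Therefore
\begin{equation}\label{plant}
\PP[\hA=\cA]=\widetilde\PP[\hA=\cA]+o(1).
\end{equation}
A sample from $\widetilde\PP$ is obtained from a sample from $\PP$ by two changes. Each $\exi_j$, $j\le m$, is replaced by $\exi_j-b(\mathbf 1\{j=1\}-1/m)\ww$. The vector $(\mathbf I-\uu_1\uu_1^t)\XX_1^t\ww$ is multiplied by $\sqrt{y/d}$. These changes leave $\YY$ and $\ww$ fixed, and they act on $\cR$ by a bijection. So (\ref{KL}) holds under $\widetilde\PP$ with $\tilde\mu=\mu-b(1-1/m)$ in place of $\mu$, and $t=\tilde\mu+o_\PP(\sqrt{\Lambda^*})$.

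\emph{Step 3: the unlucky group resembles noise.} Let $\mathbb Q$ be obtained from $\widetilde\PP$ by replacing $\XX_1$ with an independent standard Gaussian matrix, keeping $\cR$. We show that every function $D(\cR,\XX_1)$ with values in $[0,1]$ satisfies
\begin{equation}\label{key}
\widetilde\E D\le p^{C\sqrt\delta}e^{\phi(z_0)}\,\E_{\mathbb Q}D+C\sqrt\delta+o(1).
\end{equation}
In this step, probabilities are under $\widetilde\PP$ and densities are conditional on $\cR$. Put $\Gamma=\sqrt\delta\,\Lambda^*$.

Suppose that $\zeta=0$. Then $d=o(\log p)$, $\Lambda^*\asymp\log p$ and $y=d$. Given $\uu_1$, the log-likelihood ratio of $\XX_1$ is
\[
\log\frac{d\Pi}{d{\cal N}(\tilde\mu\ww,\mathbf I)}(\exi_1)+\tilde\mu t-\frac{\tilde\mu^2}2 .
\]
By (\ref{KL}) and Markov's inequality, the first term exceeds $\Gamma$ with probability at most $\sqrt\delta+o(1)$. The rest is w.h.p.\ at most $z_0/2+C\delta\log p$. Since $z_0/2=\phi(z_0)+o(\log p)$, this proves (\ref{key}).

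Suppose now that $\zeta>0$. Then $d\ge c\log p$, $y\ge cd$ and $(\Lambda^*)^2/d\le C\log p$. Complete $\ww$ to an orthonormal basis of $\R^n$. Write $\exi_1=(t,\exi^\perp)$. Split $\XX_1$ into $\ba=\XX_1^t\ww$ and the matrix $\BB$ of its other $n-1$ rows. The likelihood ratio of $\XX_1$ is the product of a factor for $\ba$ and a factor for $\BB$ given $\ba$.

The vector $\ba$ is spherically symmetric under both laws. Under $\widetilde\PP$, $\|\ba\|^2$ is the sum of $t^2$ and an independent $(y/d)\chi^2_{d-1}$ variable. Its density is therefore at most $C/\sqrt d$. By Stirling's formula, the $\chi_d^2$ density at a point $u$ is at least $c\sqrt d\,u^{-1}e^{-\phi(u)}$. W.h.p., $|\,\|\ba\|^2-z_0|\le C\delta\Lambda^*$, and on this range $|\phi'|\le C\Lambda^*/d$. So the first factor is w.h.p.\ at most $p^{C\delta}e^{\phi(z_0)}$.

Let $\pi(\cdot\mid t)$ be the density of $\exi^\perp$ given $t$, with respect to the standard Gaussian law. Given $\ba$ and $\uu_1=\uu$, we have $t=\ba^t\uu$, and the likelihood ratio of $\BB$ is $\pi(\BB\uu\mid t)$. By (\ref{KL}) and the chain rule, $\widetilde\E\log\pi(\exi^\perp\mid t)\le\delta\Lambda^*$. Hence the event
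\[
{\cal E}=\big\{\pi(\BB\uu\mid t)\le e^\Gamma,\ \ t^2\le C\Lambda^*,\ \ \|\ba\|^2\ge y/2\big\}
\]
has probability at least $1-\sqrt\delta-o(1)$. Restricted to ${\cal E}$, the second factor is
\[
R(\BB)=\E_{\uu\mid\ba}\big[\pi(\BB\uu\mid\ba^t\uu)\,\mathbf 1_{\cal E}\big].
\]
Let $\uu,\uu'$ be independent draws given $\ba$, and put $r=\uu^t\uu'$. Under $\mathbb Q$, the vectors $\BB\uu$ and $\BB\uu'$ have cross-covariance $r\mathbf I$. A nonnegative function bounded by $e^\Gamma$, with Gaussian mean at most $1$, has $L^{1+|r|}$ norm at most $e^{\Gamma|r|}$. Moreover, the law of $\uu$ given $\ba$ is invariant under the rotations that fix $\ba$. Under the last two constraints of ${\cal E}$, we thus have $|r|\le C\Lambda^*/d+|r'|$, where $r'$ is the inner product of two independent uniform unit vectors of $\R^{d-1}$. By (T3),
\[
\E_{\mathbb Q}[R(\BB)^2\mid\cR,\ba]\le e^{C\Gamma\Lambda^*/d}\,\E e^{2\Gamma|r'|}
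\le2\exp\Big(\frac{C\Gamma\Lambda^*}d+\frac{2\Gamma^2}{d-1}\Big)\le p^{C\sqrt\delta}.
\]
It follows that $\widetilde\PP[{\cal E},\,R(\BB)>p^{2C\sqrt\delta}]\le p^{-C\sqrt\delta}\to0$. Together with the bound on the first factor, this proves (\ref{key}).

\emph{Step 4.} Under $\mathbb Q$, given the data and the positions of labels $2,\dots,p_0$, the position of label $1$ is uniform on $p-p_0+1$ values. For (i), let $D$ be the conditional probability that $\hA=\cA$. Then $\E_{\mathbb Q}D\le1/(p-p_0+1)$. Apply (\ref{plant}) and (\ref{key}), and let $\delta\to0$.

For (ii), we have $\widetilde\PP=\PP$. Let $D$ be the conditional probability that $\hA$ contains the position of label $1$. Then $\E_{\mathbb Q}D\le Ce^{-L}$, so (\ref{key}) gives $\E D\to0$. By symmetry, $\E|\hA\cap\cA|=p_0\E D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
Replacing $\hA$ by the empty set when $|\hA|>2p_0$ does not increase the loss. It is therefore enough to show, under the invariant prior, that
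\begin{equation}\label{nothing}
\E|\hA\cap\cA|=o(p_0)\quad\text{for every selector with }|\hA|\le2p_0 .
\end{equation}
A selector may ignore observations, so we can take $n=\lfloor(1-\eta)\ngl\rfloor$.

If $d/\log p\to\infty$, then $\Lambda(n)\sim2(1-\eta)\sqrt{dL}$ by (\ref{large}). Since $\phi(d+\Lambda)\le\Lambda^2/(4d)$, Lemma \ref{lem5}(ii) gives (\ref{nothing}).

Let now $d=O(\log p)$. Enlarge the sample to $n'=\lfloor\ngl\rfloor$ rows. Since $K(n')\le p_0L$, Lemma \ref{lem3} with $x_n=0$ shows that, for the enlarged sample,
\begin{equation}\label{small}
I(\mathbb X;\YY)=o(p_0\log p).
\end{equation}
Suppose that (\ref{nothing}) fails. Then, along a subsequence, a selector based on the first $n$ rows has $|\hA\cap\cA|\ge\delta p_0$ with probability at least $\delta$. We may assume that $|\hA|=2p_0$.

On the $n'-n\asymp p_0\log p$ new rows, take the vector $\ww$ of a score rule with $e(g)>0$. Put $\Sigma=\sum_{j\in\hA}\|\XX_j^t\ww\|^2$. Condition on $\eb^0$ and $\hA$, and merge the groups of $\hA$ into one. Lemma \ref{lem2}(i) and (\ref{eg}) do not require equal group sizes. They give $\Sigma\ge2r^0+c\,p_0\log p$ with probability at least $\delta-o(1)$.

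If $\mathbb X$ and $\YY$ were independent, $\Sigma$ would be $\chi^2_{2r^0}$. As $r^0=O(p_0\log p)$, the same event would then have probability at most $e^{-c'p_0\log p}$. By data processing, $I(\mathbb X;\YY)\ge(\delta-o(1))c'p_0\log p-\log2$. This contradicts (\ref{small}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(ii)]
If $n\le(1-\eta)\ngl$, the claim follows from (\ref{nothing}). Otherwise $n\le(1-\eta)\nlo$, and we can take $n=\lfloor(1-\eta)\nlo\rfloor$. After decreasing $\eta$ slightly, $r^0/n$ converges to a regular $\zeta$. Put $c=\eta/2$. By Lemma \ref{lem1}(i), $\Lambda(n)\le(1-\eta)\Lambda^*$, so $\sqrt{\Lambda(n)}\le(1-c)\sqrt{\Lambda^*}$.

Let $(y^*,b^*)$ attain the maximum in (\ref{Lstar}). Take
\[
y=d-(1-c)(d-y^*),\qquad b=\min\big\{(1-c)b^*,\sqrt{\Lambda(n)}\big\}.
\]
By convexity, $\phi(y)+b^2/2\le(1-c)\log p_0$. Also $(\sqrt{\Lambda(n)}-b)^2\le(1-c)(z(\log p)-y^*)$. Hence
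\[
y\le z_0\le d+(1-c)(z(\log p)-d).
\]
By convexity again, $\phi(z_0)\le(1-c)\log p$. If $\zeta>0$, Lemma \ref{lem5}(i) completes the proof.

If $\zeta=0$, keep the same $b$ and take $y=d$. Then
\[
\phi(z_0)\le\frac{z_0-d}2\le\frac{1-c}2\,z(\log p)=(1-c+o(1))\log p ,
\]
and Lemma \ref{lem5}(i) applies again.
\end{proof}

\end{document}
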